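# A memory–evaluation trade-off for black-box Lipschitz Nash equilibrium problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The branch-and-bound method of Kirst, Schwarze and Stein for non-convex Nash equilibrium problems stores a list of boxes where global optimization stores one incumbent. We determine how much of this storage can be saved, for Lipschitz objective functions in fixed dimension that are accessed only by local evaluations. With Lipschitz bounds, the method encloses all equilibria within the set of ε-Nash equilibria after $O(B)$ evaluations, where $B$ counts certain critical boxes. For at least two players, $C\log(1/\varepsilon)\le B\le\varepsilon^{-1/30}$ and $S\ge C\log^2(1/\varepsilon)$ bits of memory, the optimal number of evaluations is $B+B^2/S$, up to powers of $\log(1/\varepsilon)$. The lower bound covers all randomized algorithms and already holds for deciding existence. For a single player the term $B^2/S$ is absent. We also find the worst-case trade-off for the enclosure task in terms of ε alone, up to a logarithmic factor in the memory.

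## 1 Introduction

In a Nash equilibrium problem (NEP), each player $\nu=1,\dots,N$ minimizes a function $\theta_\nu(x^\nu,x^{-\nu})$ over $x^\nu\in\Omega_\nu$, given the decisions $x^{-\nu}$ of the others. We take $\Omega_\nu=[0,1]^{n_\nu}$, $n=\sum_\nu n_\nu$ and $\Omega=[0,1]^n$. We speak of a *Lipschitz NEP* if every $\theta_\nu$ has Lipschitz constant at most one and satisfies $|\theta_\nu|\le\sqrt n$. The latter can be arranged by adding constants. Convexity is not assumed.

The set $E_\varepsilon$ of ε-Nash equilibria consists of the points at which no player can gain more than ε by deviating, and $E=E_0$ is the set of Nash equilibria. Both may be empty.

Kirst, Schwarze and Stein [12] gave the first spatial branch-and-bound method for continuous non-convex NEPs. Since a good deviation depends on the decisions of the other players, their method replaces the incumbent of global optimization by a second list of boxes, $\mathcal L$. They reject the alternative, a new search for deviations for every box, as too expensive. They also propose a fathoming step to shorten $\mathcal L$. Without that step, the list reaches 444998 boxes in one of their two-dimensional examples.

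For a single objective function, long lists are avoidable. Iterative deepening [13] and the node selection rules of [11, 6] explore a branch-and-bound tree with very little memory and a small loss of time. One might hope for the same in games, through better fathoming, another search order or a different method altogether. We show that this is impossible in the black-box setting, and we determine the price of a short list.

We measure an instance by its number $B$ of critical boxes (Definition 2.1). Let $D=\Theta(\log(1/\varepsilon))$ be the depth of the search tree. With Lipschitz bounds, the method from [12] computes a set between $E$ and $E_\varepsilon$ with $O(B)$ evaluations. Now let $T^*$ be the least number of evaluations with which $S$ bits of memory suffice for all instances with at most $B$ critical boxes. For $N\ge2$, $CD\le B\le\varepsilon^{-1/30}$ and $S\ge CD^2$, our main result (Theorem 5.5) is

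$$c\left(\frac BD+\frac{B^2}{SD^2}\right)\ \le\ T^*\ \le\ C\left(BD+\frac{B^2D^3}{S}\right).$$

Up to logarithms, cutting the memory from $B$ to $B/R$ therefore multiplies the work by $R$. The lower bound holds already for two players with one variable each. It holds even if the algorithm only has to distinguish a game with exactly one equilibrium from a game without ε-Nash equilibria. For $N=1$, in contrast, $O(BD)$ evaluations and $O(D^2)$ bits suffice.

We know of no earlier trade-off between memory and evaluations for non-convex NEPs. Query lower bounds for equilibria, such as [1, 3], do not involve memory. The memory bounds for convex optimization in [15, 4] are driven by a growing dimension, whereas our dimension is fixed. For $N=1$, the number $B$ is a box-counting analogue of the instance-dependent complexity of certified Lipschitz optimization in [2].

Our lower bounds cut a computation into short segments, following Borodin and Cook [5]. That technique normally requires a long output. The idea of letting queries to a second, hidden table play the role of outputs is due to Dinur [7] and to Hao, Huang and Liu [8]. The separation in [8, Theorem 1.4] is $S^{3/4}T=\Omega(K^{5/4})$, for a collision problem solvable with $O(K)$ queries. We need a quadratic gap, and the fast algorithm must be a general-purpose branch-and-bound method, so we use a different construction. It is an imitation game in the sense of [16]. The use of the Loomis–Whitney inequality [14] in Section 6 is borrowed from work on matrix multiplication [9, 10].

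Section 2 fixes the model and Section 3 proves the upper bounds. Section 4 constructs the hard games, and Section 5 proves the lower bound and a consequence for parallel computation. Section 6 treats the worst case without any restriction on $B$, and Section 7 concludes.

Norms and distances are Euclidean. We write $[m]=\{1,\dots,m\}$, and $\operatorname{pr}_\nu$ denotes the projection $x\mapsto x^{-\nu}$. A box $X$ has midpoint $\operatorname{mid}X$ and width (diagonal length) $\operatorname{diag}X$. The positive constants $c$ and $C$, and those in $O(\cdot)$, depend only on $n$.

## 2 Preliminaries

We first define the size of an instance and then the algorithms to which our bounds apply.

### 2.1 Regret functions and critical boxes

Put

$$\varphi_\nu(x^{-\nu})=\min_{v\in\Omega_\nu}\theta_\nu(v,x^{-\nu}),\qquad r_\nu(x)=\theta_\nu(x)-\varphi_\nu(x^{-\nu}),\qquad r=\max_\nu r_\nu .$$

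Each $\varphi_\nu$ is 1-Lipschitz, the functions $r_\nu$ and $r$ are 2-Lipschitz, and $E_\varepsilon=\{x\mid r(x)\le\varepsilon\}$.

Starting from Ω, we halve boxes along the longest edge of smallest index. The boxes of depth $k$ in the resulting tree form a product grid and have a common width $H_k\ge2^{-k}$. Their edges have length at least $H_k/(2\sqrt n)$. For $\varepsilon\in(0,1/2]$, let $D$ be the least depth with $H_D\le\varepsilon/4$. Since $H_{k+n}=H_k/2$, we have $D=\Theta(\log(1/\varepsilon))$.

A box deserves attention if, at its own resolution, it looks like a best response to an equilibrium.

**Definition 2.1.** *A box of depth $k\le D$ with midpoint $q$ is* critical *if there are a player ν and some $v\in\Omega_\nu$ with*

$$r_\nu(q)\le5H_k\qquad\text{and}\qquad r(v,q^{-\nu})\le5H_k .$$

*We denote the number of critical boxes by $B(\theta,\varepsilon)$.*

In particular, a box of depth $k\le D$ is critical if $r(q)\le5H_k$. This always holds for Ω.

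### 2.2 Algorithms with bounded memory

An *evaluation* at $x\in\Omega$ returns the germs of $\theta_1,\dots,\theta_N$ at $x$. It thus reveals the values and all derivatives or subdifferentials at $x$. Our upper bounds use only the values.

**Definition 2.2.** *A* $(T,S)$-algorithm *has a memory of $S$ bits with fixed initial content and performs at most $T$ steps. In each step it chooses a point as a function of the step number and the memory, and evaluates there. It then updates the memory and may append items to a write-only output, both as functions of the step number, the memory and the answer. These functions are arbitrary. A randomized algorithm draws them at random before it starts, and must be correct with probability at least $2/3$ on every admissible instance.*

Thus the clock, the random bits and all computations between evaluations are free. We consider three tasks.

- *Enclosure:* write a list of boxes whose union $U$ satisfies $E\subseteq U\subseteq E_\varepsilon$.
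- *Existence:* distinguish the case $E\ne\emptyset$ from the case $E_\varepsilon=\emptyset$.
- *Search:* given that $E\neq\emptyset$, return a point of $E_\varepsilon$.

An enclosure solves the other two tasks. The aim in [12] is a Hausdorff approximation of $E_\varepsilon$ or a certificate that this set is empty. That also solves the existence task, so the lower bounds of Section 5 apply to it for every Hausdorff tolerance.

## 3 Upper bounds

Section 3.1 bounds the work of the method from [12] by the number of critical boxes. Section 3.2 shows how to exchange memory for recomputation.

### 3.1 The method with two lists

We use the Lipschitz bounds

$$\ell_\nu(X)=\theta_\nu(\operatorname{mid}X)-\tfrac12\operatorname{diag}X,\qquad u_\nu(X)=\theta_\nu(\operatorname{mid}X)+\tfrac12\operatorname{diag}X .$$

The following is [12, Algorithm 3] without fathoming, run until no undecided box remains. We take the acceptance test from [12, Section 5.1] and refine the boxes selected for both halves.

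**Algorithm 1.** Put $\mathcal N=\mathcal L=\{\Omega\}$. While $\mathcal N\ne\emptyset$:

1. Remove any box from $\mathcal N$ and halve it.
2. For each half $X$ and each ν, select $Y^\nu\in\mathcal L$ with least $\ell_\nu(Y^\nu)$ subject to $\operatorname{pr}_\nu Y^\nu\cap\operatorname{pr}_\nu X\ne\emptyset$. Form $Z^\nu$ from $X$ by replacing its ν-th factor with the ν-th part of $\operatorname{mid}Y^\nu$.
3. For each half $X$, discard it if $\ell_\nu(X)>u_\nu(Z^\nu)$ for some ν. Otherwise output it if $u_\nu(X)-\ell_\nu(Y^\nu)<\varepsilon$ for all ν. Otherwise add it to $\mathcal N$.
4. Replace every selected box in $\mathcal L$ by its halves.

**Proposition 3.1.** *For every Lipschitz NEP and every selection rule in Step 1, Algorithm 1 computes an enclosure in at most $3B(\theta,\varepsilon)+1$ iterations. It uses $O(B(\theta,\varepsilon))$ evaluations and stores $O(B(\theta,\varepsilon))$ boxes.*

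*Proof.* Every point of a discarded box has an improving deviation in some $Z^\nu$. Since $\mathcal L$ covers Ω, we have $\ell_\nu(Y^\nu)\le\varphi_\nu(x^{-\nu})$ for all $x\in X$. Hence the output boxes lie in $E_\varepsilon$.

Suppose that $X$ is added to $\mathcal N$. Let $x=\operatorname{mid}X$, and let $H$ be the largest width among $X,Y^1,\dots,Y^N$. For a given ν put $q=\operatorname{mid}Y^\nu$, so that $\|q^{-\nu}-x^{-\nu}\|\le H$. As $X$ is not discarded,

$$\theta_\nu(x)\le\theta_\nu(q^\nu,x^{-\nu})+H\le\theta_\nu(q)+2H\le\ell_\nu(Y^\nu)+\tfrac52H .$$

This holds for all ν, so $r(x)\le5H/2$. As $X$ is not output, it also gives $\varepsilon\le3H$. Boxes of width $H$ therefore have depth less than $D$.

If $X$ has width $H$, then $X$ is critical. If $Y^\nu$ has width $H$, then

$$r(x^\nu,q^{-\nu})\le\tfrac92H,\qquad r_\nu(q)\le\ell_\nu(Y^\nu)+\tfrac12H-\varphi_\nu(x^{-\nu})+H\le\tfrac32H,$$

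so $Y^\nu$ is critical. Charge $X$ to this critical box.

A box occurs as $X$ at most once. It is selected from $\mathcal L$ in at most one iteration, and then for at most two halves. Thus it is charged at most three times, and at most $3B(\theta,\varepsilon)$ boxes are added to $\mathcal N$. Each iteration needs $O(1)$ evaluations and creates $O(1)$ boxes. □

### 3.2 A method with short lists

We now treat at most $s$ boxes at a time and let them share one search for deviations. Let $\tilde\theta_\nu$ be $\theta_\nu$ rounded down to a multiple of $2^{-D-1}$. For a box $Q$ of depth $k\le D$ put

$$\psi_\nu(Q)=\min\{\tilde\theta_\nu(\operatorname{mid}Q')\mid Q'\text{ has depth }k,\ \operatorname{pr}_\nu Q'=\operatorname{pr}_\nu Q\}$$

and $\rho_\nu(Q)=\tilde\theta_\nu(\operatorname{mid}Q)-\psi_\nu(Q)$. The rounding error is at most $H_k/2$, and $\psi_\nu(Q)$ differs from $\varphi_\nu(\operatorname{pr}_\nu\operatorname{mid}Q)$ by at most $H_k/2$. Hence

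$$|\rho_\nu(Q)-r_\nu(\operatorname{mid}Q)|\le H_k,\qquad|\rho_\nu(Q)-r_\nu(x)|\le2H_k\quad\text{for all }x\in Q. \tag{1}$$

**Algorithm 2.** A call at depth $k$ receives a nonempty set $\mathcal X_k$ of at most $s$ boxes of depth $k$. The sets $\mathcal X_0,\dots,\mathcal X_{k-1}$ of the enclosing calls remain stored with their ψ-values. The first call has $\mathcal X_0=\{\Omega\}$.

1. For each ν, traverse the tree depth-first from Ω down to depth $k$. Expand a box $Q$ of depth $l<k$ exactly if some $X\in\mathcal X_l$ satisfies $\operatorname{pr}_\nu X=\operatorname{pr}_\nu Q$ and $\tilde\theta_\nu(\operatorname{mid}Q)-\psi_\nu(X)\le3H_l$. For each $X\in\mathcal X_k$, record as $\psi_\nu(X)$ the least value of $\tilde\theta_\nu$ at the midpoint of a visited box of depth $k$ with projection $\operatorname{pr}_\nu X$.
2. Delete from $\mathcal X_k$ all $X$ with $\max_\nu\rho_\nu(X)>2H_k$.
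3. If $k=D$, output the remaining boxes. Otherwise distribute their halves over as few sets of at most $s$ boxes as possible, and process these sets successively by calls at depth $k+1$.

**Theorem 3.2.** *For every Lipschitz NEP and every integer $s\ge1$, Algorithm 2 computes an enclosure with $O(sD^2)$ bits of memory and $O(DB(1+B/s))$ evaluations, where $B=B(\theta,\varepsilon)$.*

*Proof.* We first show by induction on $k$ that Step 1 finds the correct values. Let $Q'$ attain the minimum in $\psi_\nu(X)$. Then $\rho_\nu(Q')=0$, so $r_\nu(\operatorname{mid}Q')\le H_k$ by (1). The ancestor $Q$ of $Q'$ at depth $l<k$ has the same projection as the ancestor of $X$ in $\mathcal X_l$. By (1) it satisfies $\rho_\nu(Q)\le H_k+2H_l\le3H_l$. Thus all ancestors are expanded and $Q'$ is visited.

By (1), Step 2 deletes no box containing an equilibrium, and $r\le4H_k$ holds on every remaining box. Hence the output is an enclosure, and all remaining boxes are critical.

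If $Q$ is expanded at depth $l$, then $r_\nu(\operatorname{mid}Q)\le4H_l$, and $Q$ shares its projection with a remaining box of that depth. So $Q$ is critical, and one call costs $O(B)$ evaluations.

Step 3 starts at most two calls, and it starts two only if more than $s/2$ boxes remain. Each box belongs to at most one call, so this happens at most $2B/s$ times. The recursion tree thus has at most $1+2B/s$ leaves and at most $(D+1)(1+2B/s)$ nodes.

Finally, each of the $D+1$ levels stores $O(s)$ boxes and values of $O(D)$ bits each. A traversal additionally stores only its current box. □

For a single player the recomputation can be avoided. This is iterative deepening [13] in our notation.

**Proposition 3.3.** *For a Lipschitz NEP with $N=1$, an enclosure can be computed with $O(D^2)$ bits and $O(D\,B(\theta,\varepsilon))$ evaluations.*

*Proof.* Here $\psi_1(Q)$ depends only on the depth of $Q$. Compute and store these $D+1$ numbers successively by the traversal in Step 1, omitting the condition on projections. One more traversal applies the test in Step 2 and outputs the remaining boxes of depth $D$. As above, only critical boxes are expanded. □

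## 4 A family of hard problems

We now construct games with few critical boxes on which recomputation is unavoidable. From here on let $N\ge2$.

### 4.1 Basic idea

Player 2 wants to copy player 1, so all equilibria lie on a diagonal. The deviations of player 1 exclude the whole diagonal except for $m$ candidates. Whether a candidate is an equilibrium can only be seen by evaluating very close to it.

The position of each candidate has $t=O(\log m)$ digits. Each digit is revealed by one deviation, and these $mt$ deviations are shuffled. A method with a long list reads all of them and then visits every candidate. A method with little memory can collect the digits of only a few candidates in one pass.

### 4.2 Formal description

For an integer $\mu\ge8$ put

$$m=2^\mu,\qquad t=16\mu,\qquad a=\frac1{8mt},\qquad\lambda=\frac am,\qquad\eta=\frac{\lambda\,3^{-t}}{12}.$$

Throughout Sections 4 and 5 we assume $0<\varepsilon\le m^{-30}$. Since $9/\eta=13824\,\mu\,m^23^t$, $3^t\le m^{25.4}$ and $13824\,\mu<m^{2.6}$, this implies $9\varepsilon<\eta$.

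For $j\in[m]$ and $b\in\{0,1\}^t$ define $c_j=(j-\frac12)\lambda$ and the *code point*

$$\zeta_j(b)=c_j+\frac\lambda2\sum_{i=1}^tb_i3^{-i}\ \in\ [c_j,c_j+\lambda/4]\ \subseteq\ [0,a].$$

If $b$ and $b'$ first differ at position $i$, then

$$\tfrac14\lambda3^{-i}\le|\zeta_j(b)-\zeta_j(b')|\le\tfrac34\lambda3^{-i}. \tag{2}$$

Code points with different $j$ are at least $3\lambda/4$ apart. So any two distinct code points are at least $3\eta$ apart.

For $\beta\in\{0,1\}$ let $K_{j,i,\beta}=\{\zeta_j(b)\mid b_i=\beta\}$. The next lemma shows that testing the digits separately locates a code point.

**Lemma 4.1.** *For all $z\in\mathbb R$, $j\in[m]$ and $b\in\{0,1\}^t$ we have $|z-\zeta_j(b)|\le7\max_i\operatorname{dist}(z,K_{j,i,b_i})$.*

*Proof.* Call the maximum $d$, and choose $b'$ with $|z-\zeta_j(b')|\le d$. If $b'=b$, we are done. Otherwise let $i$ be the first position at which they differ. There is some $b''$ with $b''_i=b_i$ and $|z-\zeta_j(b'')|\le d$. The words $b'$ and $b''$ first differ at position $i$ or earlier, so (2) gives $\lambda3^{-i}/4\le2d$. By (2) again, $|\zeta_j(b)-\zeta_j(b')|\le6d$. □

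The hidden data ω consist of permutations $\pi_1,\dots,\pi_t$ of $[m]$ and words $b^1,\dots,b^m\in\{0,1\}^t$. The *candidates* are $z_j=\zeta_j(b^j)$, and we put $\mathcal Z=\{z_1,\dots,z_m\}$.

A pair $(i,k)\in[t]\times[m]$ is called a *slot* of *group* $i$. Its *index* is $j=\pi_i(k)$ and its *record* is $(j,b^j_i)$. We place it at $y_{ik}=8a((i-1)m+k)\in\{8a,16a,\dots,1\}$ and define

$$g_{ik}(z)=\max\big\{-\operatorname{dist}(z,K_{j,i,b^j_i}),\ |z-c_j|-\tfrac58\lambda\big\}.$$

A further parameter $J\in\{0,\dots,m\}$ specifies which candidate, if any, is an equilibrium. Put $e_0(z)=\eta$, and $e_J(z)=\min\{\eta,|z-z_J|\}$ for $J\ge1$. On $[0,1]^2$ let

$$f(y,z)=\min\Big\{a,\ \ |y-z|+e_J(z),\ \ a+2y-z,\ \ \min_{i,k}\big(|y-y_{ik}|+g_{ik}(z)\big)\Big\}. \tag{3}$$

Let $y$ and $z$ be the first variables of players 1 and 2, respectively. Let $w^\nu$ collect the remaining variables of player ν, if there are any. The game $\theta^{\omega,J}$ is given by

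$$\theta_1=\tfrac13\big(f(y,z)+\|w^1\|\big),\qquad\theta_2=\tfrac13\big(|y-z|+\|w^2\|\big),\qquad\theta_\nu=\tfrac13\|w^\nu\|\quad(\nu\ge3).$$

Every term in (3) is $\sqrt5$-Lipschitz, and 2-Lipschitz in each variable separately. Hence this is a Lipschitz NEP. With $F(z)=\min_yf(y,z)$, its regrets are

$$3r_1=f(y,z)-F(z)+\|w^1\|,\qquad r_\nu=\theta_\nu\quad(\nu\ge2). \tag{4}$$

### 4.3 Equilibria and critical boxes

We will use twice that

$$g_{ik}(z_l)\ge0\qquad\text{for all slots }(i,k)\text{ and all }l\in[m]. \tag{5}$$

Indeed, let $j$ be the index of the slot. If $l=j$, the first entry of the maximum vanishes. If $l\ne j$, the second entry is positive, because $|z_l-c_j|\ge3\lambda/4$.

**Lemma 4.2.** *In the game $\theta^{\omega,J}$ every $x\in\Omega$ satisfies*

$$e_J(z)+\tfrac1{15}\operatorname{dist}(z,\mathcal Z)\le9\,r(x). \tag{6}$$

*For $J=0$ we have $E_\varepsilon=\emptyset$. For $J\ge1$ there is exactly one Nash equilibrium, and every point of $E_\varepsilon$ satisfies $|z-z_J|<\eta$.*

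*Proof.* Let $z\in[0,a]$ and choose $j$ with $|z-c_j|\le\lambda/2$, so that $|z-z_j|\le3\lambda/4$. By Lemma 4.1, some $i$ satisfies $\operatorname{dist}(z,K_{j,i,b^j_i})\ge|z-z_j|/7$. Moreover,

$$|z-c_j|-\tfrac58\lambda\le-\tfrac18\lambda\le-\tfrac17|z-z_j| .$$

With $k=\pi_i^{-1}(j)$ we obtain

$$F(z)\le g_{ik}(z)\le-\tfrac17\operatorname{dist}(z,\mathcal Z).$$

Now let $z>a$. The third term of (3), at $y=0$, gives $z-a\le-F(z)$. Take the slot found above for the point $a$. As $g_{ik}$ is 1-Lipschitz, $F(z)\le z-a-\operatorname{dist}(a,\mathcal Z)/7$, and hence $\operatorname{dist}(a,\mathcal Z)\le-14F(z)$. Altogether,

$$F(z)\le-\tfrac1{15}\operatorname{dist}(z,\mathcal Z)\qquad\text{for all }z\in[0,1]. \tag{7}$$

On the diagonal $y=z$, the third term of (3) is at least $a$, and the term of a slot with index $j$ is at least $y_{ik}-c_j-\lambda\ge6a$. Since $e_J\le a$, we get $f(z,z)=e_J(z)$. By (4),

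$$e_J(z)-F(z)\le f(y,z)-F(z)+2|y-z|\le3r_1(x)+6r_2(x).$$

Together with (7) this proves (6). The statements on $E_\varepsilon$ follow from $9\varepsilon<\eta$.

For $J\ge1$, (4) and (6) show that an equilibrium must have $y=z=z_J$ and $w^\nu=0$ for all ν. By (5), all terms in (3) are nonnegative at $z=z_J$. As $f(z_J,z_J)=0$, this point is indeed an equilibrium. □

Although there are $m2^t$ code points, the number of critical boxes is almost linear in $m$.

**Lemma 4.3.** *There is a constant $C_1\ge1$, depending only on $n$, with $B(\theta^{\omega,J},\varepsilon)\le C_1m\mu D$ for all ω and $J$.*

*Proof.* Let Γ consist of the points with all $w^\nu=0$ whose $(y,z)$-part is $(0,a)$, some $(z_j,z_j)$ or some $(y_{ik},z_{\pi_i(k)})$. Then $|\Gamma|\le2mt$. We claim that the midpoint $q$ of a critical box of width $H$ has distance $O(H)$ from Γ. A ball of radius $O(H)$ contains $O(1)$ midpoints of boxes of width $H$, so summing over the depths then proves the lemma.

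Put $\delta=5H$. There are ν and $x$ with $x^{-\nu}=q^{-\nu}$, $r(x)\le\delta$ and $r_\nu(q)\le\delta$. By (4), all $w$-parts of $x$ and $q$ have norm at most $3\delta$. By (4) and (6), the $(y,z)$-part of $x$ is within $O(\delta)$ of some $(z_l,z_l)$.

From now on $(y,z)$ refers to $q$. For $\nu\ge3$ it agrees with the corresponding part of $x$. For $\nu=2$ the $y$-coordinates agree and $|y-z|\le3\delta$. In both cases the claim follows.

For $\nu=1$ we have $|z-z_l|=O(\delta)$, and (4) and (7) give $f(y,z)\le3\delta$. Hence $f(y,z_l)\le\delta'$ for some $\delta'=O(\delta)$. We distinguish which term of (3) attains $f(y,z_l)$.

- If $a\le\delta'$, choose a slot with $|y-y_{ik}|\le8a$. Its point in Γ is within $9\delta'$ of $(y,z_l)$.
- If the second term is at most $\delta'$, then $|y-z_l|\le\delta'$.
- If $2y+(a-z_l)\le\delta'$, then $(y,z_l)$ is within $\delta'$ of $(0,a)$.
- If the term of a slot $(i,k)$ with index $j$ is at most $\delta'$, then (5) yields $|y-y_{ik}|\le\delta'$ and $g_{ik}(z_l)\le\delta'$. For $l=j$ we are done. For $l\ne j$ we have $|z_l-c_j|\ge3\lambda/4$, and so $|z_l-z_j|\le\frac43|z_l-c_j|\le8g_{ik}(z_l)\le8\delta'$.

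This proves the claim. □

## 5 The lower bound

We say that an evaluation *hits* $j$ if its point satisfies $|z-z_j|\le\eta$. Section 5.1 shows that a correct algorithm hits many indices, while a short run hits few. Section 5.2 combines the two facts.

### 5.1 Counting hits

**Lemma 5.1.** *Suppose that a randomized algorithm solves the existence task on all games $\theta^{\omega,J}$, or the search task on those with $J\ge1$. Its result may be any function of its random choices and of all its evaluations. Then, for every ω, its run on $\theta^{\omega,0}$ hits at least $m/3$ different indices in expectation.*

*Proof.* The games $\theta^{\omega,0}$ and $\theta^{\omega,J}$ have the same germs wherever $|z-z_J|>\eta$. For equal random choices, the two runs therefore coincide unless the run on $\theta^{\omega,0}$ hits $J$.

For the existence task the two results differ with probability at least $1/3$, so each $J$ is hit with at least this probability. For the search task, Lemma 4.2 shows that the result on $\theta^{\omega,0}$ is correct for at most one $J$. The expected number of indices hit is then at least $2m/3-1\ge m/3$. □

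Put $h=mt/32=m\mu/2$. A *short procedure* is a deterministic adaptive rule, with unlimited memory, for choosing at most $h$ evaluations. We run it on $\theta^{\omega,0}$ with ω uniformly distributed.

**Lemma 5.2.** *For every integer $p\ge1$, a short procedure hits at least $2p$ different indices with probability at most $2m^{-2p}$.*

*Proof.* Assign to each evaluation point a slot whose position is nearest to $y$, breaking ties by a fixed rule. In (3), the terms of all other slots are at least $4a-\lambda>a$ at this point, so they are inactive near it. The answer is thus determined by the record of the assigned slot, and we may suppose that the procedure reads this record.

The bit $b^j_i$ is *exposed* once the slot of group $i$ with index $j$ has been read. An index is *known* once more than $3t/4$ of its bits are exposed. If $2p$ indices are hit, then at least $p$ indices are known at the end, or at least $p$ indices are hit while not known. We bound the two probabilities separately.

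*Many known indices.* After the run, read all remaining slots in a fixed order. Let $\sigma_i$ list the indices in group $i$ in the order of their first reading. For fixed words $b^1,\dots,b^m$, the run can be reconstructed from $(\sigma_1,\dots,\sigma_t)$, because each newly read slot of group $i$ carries the next entry of $\sigma_i$. Hence the map $(\pi_i)\mapsto(\sigma_i)$ is injective, and thus bijective. The $\sigma_i$ are therefore independent uniform permutations.

Call $(i,j)$ *early* if $j$ is among the first $m/8$ entries of $\sigma_i$. Within one group, $d$ given pairs are all early with probability $\binom{m/8}{d}/\binom md\le8^{-d}$. By independence, the bound $8^{-d}$ holds for any $d$ given pairs.

During the run, at most $8h/m=t/4$ groups have more than $m/8$ slots read. So each known index belongs to at least $t/2$ early pairs. A union bound over $p$ indices, and over $t/2$ groups for each of them, bounds the first probability by

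$$m^p\,2^{pt}\,8^{-pt/2}=m^{-7p}.$$

*Many hits of indices that are not known.* An evaluation *guesses* $(j,b)$ if $|z-\zeta_j(b)|\le\eta$. It guesses at most one pair, and it hits $j$ exactly if it guesses $(j,b^j)$.

Fix the permutations and steps $\tau_1<\dots<\tau_p$. Let $A_l$ be the event that steps $\tau_1,\dots,\tau_l$ hit different indices $j_1,\dots,j_l$, each not known just before its step. Condition on the records read before step $\tau_l$. These determine all guesses up to and including that step. Condition also on the true words of the indices guessed in steps $\tau_1,\dots,\tau_{l-1}$.

This conditioning decides $A_{l-1}$. It fixes certain bits and leaves the others independent and uniform. If $A_l$ is still possible, at least $t/4$ bits of $b^{j_l}$ are not fixed. Hence

$$\Pr(A_l)\le2^{-t/4}\Pr(A_{l-1})=m^{-4}\Pr(A_{l-1}).$$

There are at most $h^p\le m^{2p}$ choices of the steps, so the second probability is at most $m^{-2p}$. □

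This bound is strong enough to let the procedure be chosen, with full knowledge of ω, from a family of limited size.

**Lemma 5.3.** *Let $S\ge\mu$, and fix at most $2^S$ short procedures. The largest number of indices hit by one of them has expectation at most $5S/\mu$.*

*Proof.* Take $p=\lceil S/(2\mu)\rceil+1$. By Lemma 5.2, this number reaches $2p$ with probability at most $2^{S+1}m^{-2p}\le2m^{-2}$. It never exceeds $m$. Its expectation is thus at most $2p-1+2/m\le S/\mu+4\le5S/\mu$. □

### 5.2 Proof of the trade-off

**Theorem 5.4.** *Let $N\ge2$, $m=2^\mu$ with $\mu\ge8$, and $0<\varepsilon\le m^{-30}$. On every game $\theta^{\omega,J}$, Algorithm 1 computes an enclosure with $O(m\mu D)$ evaluations. Every randomized $(T,S)$-algorithm with $S\ge\mu$ that solves the enclosure, existence or search task on these games satisfies*

$$T>\frac{m\mu}2\qquad\text{and}\qquad TS\ge\frac{m^2\mu^2}{60}.$$

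*Proof.* The first assertion follows from Proposition 3.1 and Lemma 4.3.

An enclosure decides existence, so Lemma 5.1 applies to all three tasks. Let ω be uniform. By averaging, we can fix the random choices so that the run on $\theta^{\omega,0}$ still hits at least $m/3$ indices in expectation.

If $T\le h$, this run is a single short procedure. Lemma 5.3 with $S=\mu$ then gives $m/3\le5$, which is false. Thus $T>h$.

Cut the steps into at most $2T/h$ consecutive segments of length at most $h$. On each segment the algorithm follows one of at most $2^S$ short procedures, selected by its memory at the start of the segment. Lemma 5.3 yields

$$\frac m3\le\frac{2T}h\cdot\frac{5S}\mu ,$$

which is the second inequality. □

We can now compare the two sides. For any one of the three tasks, let $T^*(B,\varepsilon,S)$ be the least $T$ for which a randomized $(T,S)$-algorithm solves it on all Lipschitz NEPs of the given dimensions with $B(\theta,\varepsilon)\le B$.

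**Theorem 5.5.** *Let $N\ge2$ and $n_1,\dots,n_N\ge1$. There are $c,C>0$, depending only on $n$, such that for $\varepsilon\in(0,1/2]$, $CD\le B\le\varepsilon^{-1/30}$ and $S\ge CD^2$, each of the three tasks satisfies*

$$c\left(\frac BD+\frac{B^2}{SD^2}\right)\le T^*(B,\varepsilon,S)\le C\left(BD+\frac{B^2D^3}S\right).$$

*The upper bound is attained deterministically and needs no restriction on $B$.*

*Proof.* For the upper bound, apply Theorem 3.2 with the largest $s$ that fits into $S$ bits. It is of order $S/D^2$.

For the lower bound, choose the largest μ with $C_1 2^\mu\mu D\le B$. If $C$ is large enough, then $\mu\ge8$. Since $m\le B$, we have $\varepsilon\le m^{-30}$, and hence $\mu\le D\le S$. By Lemma 4.3, all games $\theta^{\omega,J}$ are admissible. The maximality of μ gives $m\mu\ge B/(4C_1D)$, and Theorem 5.4 completes the proof. □

For example, at $\varepsilon=m^{-30}$ Algorithm 1 solves the games of Section 4 with $O(m\log^2m)$ evaluations. Every algorithm with this order of evaluations needs at least $cm$ bits, whatever fathoming rule or data structure it uses. With polylogarithmic memory, $m^{2-o(1)}$ evaluations are necessary.

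A parallel implementation is suggested in [12, Section 7]. The same argument shows that it must communicate heavily on these games. Consider $P$ processors with unlimited memory and shared random bits. Each chooses its evaluations from its own earlier answers and the messages it has received. We say that a processor *receives at most $S$ bits* if the entire history of its incoming messages, including senders and arrival times, takes at most $2^S$ values.

**Corollary 5.6.** *In the setting of Theorem 5.4, suppose that $P$ processors solve one of the three tasks with probability at least $2/3$. If each makes at most $m\mu/2$ evaluations and receives at most $S\ge\mu$ bits, then $PS\ge m\mu/15$.*

*Proof.* For fixed random bits and a fixed message history, a processor follows a short procedure. Lemmas 5.1 and 5.3 give $m/3\le5PS/\mu$. □

Thus, unless $PS$ is at least of the order of the number $mt$ of slots, no number of processors improves the sequential evaluation bound by more than a factor $O(D)$.

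## 6 The worst case over all Lipschitz problems

Theorem 5.5 concerns games on which branch-and-bound is far cheaper than a full grid. We finally drop the restriction on $B$ and compare with the $O(\varepsilon^{-n})$ evaluations of such a grid. Here we treat only the enclosure task, and the answer depends on the players' dimensions. Order them so that $n_1\le\dots\le n_N$, and for $R\ge1$ put

$$\Sigma(R)=\prod_{\nu=1}^{N-1}\max\{1,\varepsilon^{-n_\nu}/R\}.$$

The Loomis–Whitney inequality [14] states that a finite subset $A$ of a product of $d+1$ sets satisfies $|A|^d\le\prod_\nu|\operatorname{pr}_\nu A|$. For a finite subset $A$ of a product of $N$ sets and $j<N$, it implies

$$|A|^{N-j}\le\prod_{\nu=j}^N|\operatorname{pr}_\nu A|. \tag{8}$$

To see this, put $d=N-j$, cut $A$ into slices $A_\xi$ according to its first $j-1$ components, and let $L_{\nu\xi}=|\operatorname{pr}_\nu A_\xi|$. By Hölder's inequality,

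$$|A|\le\sum_\xi\prod_{\nu\ge j}L_{\nu\xi}^{1/d}\le\prod_{\nu\ge j}\Big(\sum_\xi L_{\nu\xi}^{(d+1)/d}\Big)^{1/(d+1)}\le\prod_{\nu\ge j}\Big(\sum_\xi L_{\nu\xi}\Big)^{1/d},$$

and $\sum_\xi L_{\nu\xi}=|\operatorname{pr}_\nu A|$ for $\nu\ge j$.

**Theorem 6.1.** *Let $N\ge2$, $\varepsilon\in(0,1/2]$ and $R\ge1$.*

*(a) An enclosure for any Lipschitz NEP can be computed deterministically with $O(R\varepsilon^{-n})$ evaluations and $O(\Sigma(R)\log(1/\varepsilon))$ bits.*

*(b) If a randomized $(T,S)$-algorithm with $T\le R\varepsilon^{-n}$ and $S\ge\log_2(1/\varepsilon)$ solves the enclosure task for all Lipschitz NEPs, then $S\ge c\,\Sigma(R)$.*

*Proof.* (a) By (1), it suffices to output the boxes $X$ of depth $D$ with $\max_\nu\rho_\nu(X)\le2H_D$. These boxes are products of one factor per player, and player ν has $W_\nu=\Theta(\varepsilon^{-n_\nu})$ possible factors. For $\nu<N$, split these into at most $\lceil R\rceil$ blocks of size at most $\lceil W_\nu/R\rceil$.

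For each combination of blocks, first compute and store the required values of $\psi_N$. Then run through the factors of player $N$. For each factor, compute the required values of $\psi_1,\dots,\psi_{N-1}$, test the corresponding boxes, and forget these values again.

At any time $O(\Sigma(R))$ values of $O(D)$ bits are stored. There are $O(\varepsilon^{-n}/W_\nu)$ values of $\psi_\nu$ to compute. Each costs $W_\nu$ evaluations and is computed at most $\lceil R\rceil$ times.

(b) We may assume $\varepsilon\le1/16$ and $S<\Sigma(R)$, since otherwise the claim is trivial. Then $\Sigma(R)>1$. Let $j<N$ be the least index with $\varepsilon^{-n_j}>R$. In particular, $T\le\varepsilon^{-2n}\le2^{2nS}$.

*The games.* Put $\kappa=\lfloor1/(16\varepsilon)\rfloor$, $\delta=1/(2\kappa)\ge8\varepsilon$ and $M_\nu=\kappa^{n_\nu}$. Define

$$G_\nu=\{\delta,2\delta,\dots,\tfrac12\}^{n_\nu},\qquad G'_\nu=\{\tfrac12+\delta,\dots,1\}^{n_\nu},\qquad G=G_1\times\dots\times G_N .$$

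We call the elements of $\operatorname{pr}_\nu G$ the *ν-lines*. Mark all lines of all players independently with probability $1/(4N)$. For each marked ν-line ξ, choose $v\in G'_\nu$ uniformly and independently, and put the point $(v,\xi)$ into a set $\Lambda_\nu$. Let

$$\theta_\nu(x)=\min\{0,\operatorname{dist}(x,\Lambda_\nu)-\delta/4\}.$$

A point of $G$ is a Nash equilibrium if none of its $N$ lines is marked. Otherwise its regret is $\delta/4>\varepsilon$. By Markov's inequality, at least half of $G$ consists of equilibria with probability at least $1/2$. With probability at least $1/3$, this happens and the algorithm is correct.

*One segment.* Cut the steps into segments of length $h'=SM_N$, the last possibly shorter. Fix the random choices, a segment and a memory content at its start. Let $A$ be the set of points of $G$ covered by the boxes written in this run of the segment.

An evaluation is determined by whether a nearest point of $\delta\mathbb Z^n$ belongs to one of the sets $\Lambda_\nu$. We may therefore regard it as testing at most one position $v$ of one line. Given the outcomes of all tests, the set $A$ is fixed and the lines are still independent. A line with at most half of its positions tested is then marked with probability at least $1/(8N)$. At most $2h'/M_\nu$ of the ν-lines have more than half of their positions tested. Hence, for $L>0$,

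$$\Pr\big(|\operatorname{pr}_\nu A|\ge2h'/M_\nu+L\ \text{ and no line in }\operatorname{pr}_\nu A\text{ is marked}\big)\le\Big(1-\frac1{8N}\Big)^L .$$

*All segments.* There are at most $N2^{(2n+1)S}$ choices of a player, a segment and a memory content. For $L=C'S$ with a large constant $C'$, the sum of these probabilities is below $1/3$.

A correct output covers no point of $G$ with a marked line. So there is a correct run which covers half of $G$ and in which every segment satisfies

$$|\operatorname{pr}_\nu A|\le2h'/M_\nu+C'S\le(C'+2)\,h'/M_\nu\qquad\text{for all }\nu .$$

Since $h'\le\Sigma(R)M_N\le\varepsilon^{-n}$, there are at most $2R\varepsilon^{-n}/h'$ segments. As $|G|\ge(32\varepsilon)^{-n}$, one of them has $|A|\ge c'h'/R$ for a constant $c'>0$. Now (8) gives

$$\Big(\frac{c'h'}R\Big)^{N-j}\le\prod_{\nu=j}^N\frac{(C'+2)\,h'}{M_\nu}.$$

With $h'=SM_N$ and $M_\nu\ge(32\varepsilon)^{-n_\nu}$, this yields $S\ge c\prod_{\nu=j}^{N-1}(\varepsilon^{-n_\nu}/R)=c\,\Sigma(R)$. □

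In particular, a method with $O(\varepsilon^{-n})$ evaluations needs at least of the order of $\varepsilon^{-(n-n_N)}$ bits. This is also the order of the number of boxes of width ε needed to cover the graph of a Lipschitz best response function of player $N$. By [12, Assumption 3.2], the list $\mathcal L$ covers the best response graphs of all players.

## 7 Conclusions

For Lipschitz problems given by local evaluations, the long lists of [12] are forced by the passage from one player to two. In the range of Theorem 5.5, every saving in memory is paid for by a proportional increase in evaluations, up to logarithmic factors, and Algorithm 2 attains this rate.

Three questions remain open. First, our hard games are nonsmooth, and we have not studied smooth games with bounding procedures of higher order. Second, the lower bounds do not cover methods that inspect a formula for the objective functions, as interval arithmetic does. Third, we have not optimized the exponent $1/30$. Some restriction on $B$ is necessary: for two players with one variable each, Theorem 6.1(a) needs only $O(\varepsilon^{-3})$ evaluations with logarithmic memory, although $B$ can be of order $\varepsilon^{-2}$. The trade-off between the regimes of Theorems 5.5 and 6.1 is unknown.
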